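# Testing uniformity on high-dimensional spheres: The detection threshold of an arbitrary rotationally symmetric alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing uniformity on the unit sphere of $\mathbb R^p$ against rotationally symmetric alternatives with an unknown axis. Optimal detection thresholds are known for a few parametric families. We determine the number of observations needed to detect a general alternative, in every dimension $p\ge3$ and up to factors that depend only on the level. It is given by a one-dimensional formula, based on the heat flow of the law of the projection on the axis. The lower bound carries one proviso, which is void unless this law has a singular continuous part or a density exceeding $\exp\exp\exp p$. We then show that a single test attains the optimal sample size, up to a constant, against every rotationally symmetric alternative that can be detected from at most $p-1$ observations. This is sharp: no test does so if $p-1$ is replaced with $p$. For piecewise monotone densities, adaptation remains possible up to sample sizes $e^{\sqrt p}$. By contrast, the Bingham test may need nearly the square of the optimal sample size, even against monotone axial alternatives.

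*MSC2020 subject classifications:* Primary 62H11, 62C20; secondary 62G10

*Keywords:* Adaptive tests; Directional statistics; Heat semigroup; High-dimensional statistics; Rotationally symmetric distributions; Tests of uniformity

## 1. Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from a distribution on the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$, $p\ge3$. We study the problem of testing that this distribution is the uniform one, $\sigma$; see [19] for background. The standard alternatives are invariant under the rotations fixing some $\boldsymbol\theta\in\mathcal S^{p-1}$. Such a distribution is determined by $\boldsymbol\theta$ and by the law $F$ of $u=\mathbf X'\boldsymbol\theta$, which we call its *profile*. We write $\mathrm P^{(n)}_{\boldsymbol\theta,F}$ for the law of the sample, $\mathrm P_0^{(n)}$ for the null hypothesis, and $\nu$ for the profile of $\sigma$. The axis $\boldsymbol\theta$ is unknown throughout.

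The classical tests are those of Rayleigh [25] and Bingham [4]. Cutting, Paindaveine and Verdebout [10,11] described their power in high dimensions for very general sequences of profiles. With $e_\ell=\int u^\ell\,dF$ and $g_2=e_2-1/p$, and under mild moment conditions, the two tests start to show power when

$$n\asymp \frac1{\sqrt p\,e_1^2}\qquad\text{and}\qquad n\asymp\frac1{p\,g_2^2},\tag{1}$$

respectively. Whether another test can do better is known in particular models. The Rayleigh test is rate-optimal against Fisher–von Mises–Langevin (FvML) distributions [10]. The Bingham test is rate-optimal against Watson distributions when $n^{1/3}\ll p\ll n$ [11], and Jiang and Pham [16] found the Watson threshold for $p\gg n$. Power results in such models also exist for Sobolev tests [13] and for the packing test [8,24]. The test of [16] is moreover minimax for a distance between laws of inner products, but this does not say how many observations a given alternative requires.

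The Gaussian analogue of the problem is non-Gaussian component analysis [5]. There, a centred profile at chi-square divergence $\chi^2$ from the null requires at least of order $p/\chi^2$ observations; see, e.g., Lemma 2 in [12]. This bound is void for singular profiles, and it is not tight in general. Sharp results for spiked models [14,21,23] concern fixed priors and $n\asymp p$.

Two questions thus remain. Fix $\alpha\in(0,1/2)$, and let $n^*(F)$ be the smallest $n$ for which some level-$\alpha$ test, possibly depending on $F$, has power at least $1-\alpha$ under $\mathrm P^{(n)}_{\boldsymbol\theta,F}$ for every $\boldsymbol\theta$. What is $n^*(F)$ for a general profile? And can it be attained without knowing $F$?

We first give a formula for $n^*(F)$, which involves no relation between $n$ and $p$ (Section 2). We then show that one test attains $n^*(F)$, up to a constant, for all profiles with $n^*(F)<p$, and that this range cannot be enlarged (Section 3). Beyond this range, we obtain adaptation under the shape constraints considered in [10,11], and we revisit the optimality of the Bingham test (Section 4). We end with a wrap up (Section 5). Proofs are in the appendices.

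Throughout, $c$ and $C$, with or without numerical indices, are positive constants that depend at most on $\alpha$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. The detection threshold under general rotationally symmetric alternatives

Let $\Delta$ be the Laplacian of the sphere. Start from $\mathbf X$ with profile $F$ and run a Brownian motion with generator $\Delta/(p-2)$ for a time $t>0$. The result is still rotationally symmetric about $\boldsymbol\theta$. Its profile $S_tF$ has, with respect to $\nu$, the smooth positive density

$$f_t=\sum_{k\ge0}e^{-t\lambda_k}a_kh_k,\qquad \lambda_k=k+\frac{k^2}{p-2},\qquad a_k=\int h_k\,dF,$$

where the $h_k$ are the Gegenbauer polynomials, orthonormal in $L^2(\nu)$. Define

$$\Gamma_t=2+p\log\frac1{1-e^{-4t}},\qquad H_t(F)=1-\int f_t^{\,1-1/\Gamma_t}\,d\nu,\qquad N(F)=\frac1{\sup_{t>0}H_t(F)}.\tag{2}$$

Finally, let $K_p=\exp\exp p$, let $F_c$ be the non-atomic part of $F$, and let $\zeta(F)\in[0,1]$ be the mass of $(F_c-e^{K_p}\nu)_+$. We have the following result (see Appendix B for a proof).

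**Theorem 2.1.** *For every $p\ge3$ and every profile $F$,*

$$c\,\min\{N(F),\,p/\zeta(F)\}\ \le\ n^*(F)\ \le\ C\,N(F).$$

*Moreover, for every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that if $n\le\delta\min\{N(F),p/\zeta(F)\}$, then every test $\phi$ satisfies $\inf_{\boldsymbol\theta}\mathrm E^{(n)}_{\boldsymbol\theta,F}[\phi]\le \mathrm E_0^{(n)}[\phi]+\varepsilon$.*

Thus $n^*(F)\asymp N(F)$ for every profile made of atoms and of a density bounded by $\exp\exp\exp p$. The same holds, with no condition on $F$, whenever $N(F)\le p$.

By the work of Pensia, Jog and Loh [22], divergences of the form $H_t$ govern the sample size needed to test between two simple hypotheses at a small level. Formula (2) therefore says that one should blur the profile, act as if the axis were known, pay for this by testing at level $e^{-\Gamma_t}$, and optimize the amount of blur. A similar trade-off appears in the replica analysis of [26], for a fixed profile in Gaussian space and $n\asymp p$.

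Two tests give the upper bound. The first handles large $t$ and does not depend on $F$. It scans the Rayleigh statistic over subsamples, in the spirit of the localized squared-sum test of [1]. Precisely, $\phi^{\rm scan}_n$ rejects if, for some non-empty $I\subset\{1,\dots,n\}$,

$$\frac p{|I|}\Big\|\sum_{i\in I}\mathbf X_i\Big\|^2>p+2\sqrt{p\,x_I}+2x_I.\tag{3}$$

Here $x_I=\log\{12n/(\alpha k)\}$ if $I=\{1,\dots,k\}$ with $k$ a power of two, and $x_I=2|I|\log(en/|I|)+\log(6/\alpha)$ otherwise. A uniform vector is sub-Gaussian with variance proxy $1/p$, so that (3) has null probability at most $e^{-x_I}$ by [15]. Summing over $I$ shows that $\phi_n^{\rm scan}$ has level $\alpha/3$.

The second test handles small $t$. For a positive probability density $\psi$ with respect to $\nu$, the statistic

$$\mathcal L_\psi=\int\prod_{i=1}^n\psi(\mathbf X_i'\boldsymbol\eta)\,\sigma(d\boldsymbol\eta)\tag{4}$$

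has null expectation one. We reject for large values of $\mathcal L_{f_t}$.

The lower bound uses a truncated second moment, as in [7,23]. Two facts make this method work for all profiles at once. Averaging over the axis is dominated by running the heat flow for a random time (Lemma B.4). And a bound on $H_t$ becomes an $L^2$ bound after a cheap reweighting of $F$ and a little more smoothing (Lemma A.3).

For bounded densities, the formula becomes fully explicit (see Appendix B for a proof).

**Corollary 2.1.** *Let*

$$\mathcal D(F)=\frac{a_1^2}{\sqrt p}+\frac1p\,\sup_{J\ge2}\frac1{\log J}\sum_{k=1}^Ja_k^2 .$$

*If $\zeta(F)=0$, then $n^*(F)\ge c/\mathcal D(F)$. If $F\le M\nu$, then $n^*(F)\le CM/\mathcal D(F)$.*

Since $a_1^2=pe_1^2$ and $a_2^2\asymp p^2g_2^2$, the thresholds in (1) are the contributions of the first two harmonics to $\mathcal D(F)$.

## 3. Adaptation with fewer observations than dimensions

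The quantity $n^*(F)$ is an oracle benchmark, since the test may use $F$. To attain it without this knowledge, we complement the scan with a projected Kolmogorov–Smirnov test; compare [9]. Let $\phi_n^{\rm cap}$ reject when

$$\sup_{\boldsymbol\eta\in\mathcal S^{p-1},\,b\in[-1,1]}\Big|\frac1n\sum_{i=1}^n\mathbb I[\mathbf X_i'\boldsymbol\eta\le b]-\nu([-1,b])\Big|$$

exceeds its null upper $\alpha/3$-quantile. The next result requires no regularity of $F$ (see Appendix C for a proof).

**Theorem 3.1.** *Let $p\ge3$ and let $F$ be any profile with $n^*(F)\le p-1$. Then the level-$\alpha$ test $\max(\phi_n^{\rm scan},\phi_n^{\rm cap})$ has power at least $1-\alpha$ under $\mathrm P^{(n)}_{\boldsymbol\theta,F}$ for every $\boldsymbol\theta$ and every $n\ge C\,n^*(F)$.*

When there are fewer observations than dimensions, knowing the profile is thus worth at most a constant factor. A single additional observation changes this completely (see Appendix C for a proof).

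**Theorem 3.2.** *Let $p\ge3$, $n\ge1$, $\varepsilon>0$ and $\boldsymbol\theta\in\mathcal S^{p-1}$. For every level-$\alpha$ test based on $n$ observations, there is a profile $F$ with $n^*(F)\le p$ such that the power of the test under $\mathrm P^{(n)}_{\boldsymbol\theta,F}$ is at most $\alpha+\varepsilon$.*

## 4. Results under monotone and Watson-type alternatives

By Theorem 3.2, adaptation beyond the dimension requires some structure. For $k\ge1$, let $\mathcal M_k$ be the class of profiles having a bounded density $f$ with respect to $\nu$ such that, for every $y$, $f-y$ changes sign at most $k$ times. The class $\mathcal M_2$ contains the semiparametric alternatives of [10,11], whose densities are monotone in $u$ or in $u^2$. The angular function may now be non-smooth and may depend on $n$ and $p$.

We average (4) over step functions. Consider the functions $\max_{l\le r}y_l\mathbb I_{I_l}$, $r\ge1$, where $I_1=[-1,1]$, the $I_l$ are intervals whose endpoints are quantiles of $\nu$ of dyadic rational order, and $\log y_l\in\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$. Let $\Psi$ be the countable set of probability densities proportional to such functions. Encode $\Psi$ with a prefix-free binary code in which an integer $j$ takes $O(\log(2+|j|))$ bits and a rational with denominator $2^j$ takes $O(1+j)$ bits. Let $b(\psi)$ be the code length. The test $\phi_n^{\rm mix}$, which rejects when $\sum_{\psi\in\Psi}2^{-b(\psi)}\mathcal L_\psi>3/\alpha$, has level $\alpha/3$ by the Kraft and Markov inequalities. We have the following result (see Appendix D for a proof).

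**Theorem 4.1.** *Let $p\ge3$ and $F\in\mathcal M_k$. The level-$\alpha$ test $\max(\phi_n^{\rm scan},\phi_n^{\rm cap},\phi_n^{\rm mix})$ has power at least $1-\alpha$ under $\mathrm P^{(n)}_{\boldsymbol\theta,F}$, for every $\boldsymbol\theta$, as soon as*

$$n\ge Ck\Big(1+\frac{(\log n)^2}p\Big)N(F).$$

For fixed $k$, this test therefore attains $n^*(F)$ up to a constant for all $F\in\mathcal M_k$ with $\zeta(F)=0$ and $n^*(F)\le e^{\sqrt p}$.

We now return to the Bingham test. A Watson profile has density $f\propto e^{\kappa u^2}$. For $|\kappa|\le p/8$, it satisfies $\zeta(F)=0$, $a_1=0$ and

$$\sum_{k\ge1}a_k^2\le C\kappa^2\int u^4e^{pu^2/4}\,d\nu\le C\kappa^2/p^2 .$$

The proof of Corollary 2.1 then gives $N(F)\ge cp^3/\kappa^2$. Theorem 2.1 thus removes the condition $p/n^{1/3}\to\infty$ from Theorem 4.2 of [11], where a weakening of this condition was conjectured. However, the optimality of the Bingham test does not extend to general axial densities that increase with $u^2$ (see Appendix D for a proof).

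**Proposition 4.1.** *Fix $a>0$, let $\gamma=p^{-a}$, and let $F=(1-\gamma)\nu+\gamma\,\nu(\,\cdot\mid |u|\ge p^{-1/4})$. For large $p$, the test $\phi_n^{\rm scan}$ has power at least $1-\alpha$ once $n\ge C\gamma^{-1}\log(1/\gamma)$. If $n,p\to\infty$ with $n=o(\gamma^{-2})$, then the asymptotic power of the Bingham test equals its level.*

## 5. Wrap up

We identified the number of observations needed to detect a rotationally symmetric alternative with an unknown axis, and we showed that adaptation to an arbitrary profile is possible exactly below the dimension. Table 1 summarizes the adaptation results.

Some limitations remain. The constants are not sharp. When $p/\zeta(F)$ is much smaller than $N(F)$, the two bounds of Theorem 2.1 do not match. Finally, our tests search over subsamples or directions, and we make no claim that they can be computed in polynomial time.

**Table 1.** Existence of one test attaining $n^*(F)$, up to a constant, over a class of profiles.

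| Class of profiles | Such a test exists |
|---|---|
| All $F$ with $n^*(F)\le p-1$ | Yes (Theorem 3.1) |
| All $F$ with $n^*(F)\le p$ | No (Theorem 3.2) |
| $F\in\mathcal M_k$ with $k$ fixed, $\zeta(F)=0$, $n^*(F)\le e^{\sqrt p}$ | Yes (Theorem 4.1) |

## Appendix A: Preliminary results

We write $m=p-2$, $T=\sqrt p\,u$ and $v=\sqrt{1-u^2}$. Measures are identified with their densities, and the norm of a function is that of $L^2(\nu)$ or $L^2(\nu^n)$. We denote by $\mathrm{KL}(F)$ the Kullback–Leibler divergence of $F$ from $\nu$, and by $\mathrm{TV}$ the total variation distance. Note that

$$\Gamma_t\asymp p\log(e/t)\quad(t\le1),\qquad \Gamma_t\asymp1+pe^{-4t}\quad(t\ge1).$$

The first two coordinates of a uniform vector satisfy $\mathrm P[X_1^2+X_2^2\ge x]=(1-x)^{m/2}$. With sub-Gaussianity, this gives

$$\nu([b,1])\le\min\{e^{-pb^2/2},(1-b^2)^{m/2}\},\qquad b\in[0,1].\tag{5}$$

Write $h_k=\sqrt{d_k}\,G_k$, where $G_k(1)=1$ and $d_k\le\binom{p+k-1}k$ is the dimension of the space of spherical harmonics of degree $k$. In particular, $h_1=T$. The Funk–Hecke formula and Laplace's integral (see [2], Chapter 2) read

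$$\int h_k(\mathbf x'\boldsymbol\theta)h_l(\mathbf x'\boldsymbol\eta)\,\sigma(d\mathbf x)=\mathbb I[k=l]\,G_k(\boldsymbol\theta'\boldsymbol\eta),\qquad G_k(u)=\mathrm E[(u+ivW)^k],\tag{6}$$

where $W$ is a coordinate of a uniform point of $\mathcal S^{p-2}$. It follows that

$$|h_k(u)|\le C^k\big(1+k^{-k/2}|T|^k\big),\qquad k\ge1.\tag{7}$$

Indeed, for $k\le p$ use $d_k\le(2ep/k)^k$ and $\mathrm E|W|^k\le(Ck/p)^{k/2}$. For $k>p$ use $d_k\le4^k$ and $|G_k|\le1$.

The semigroup $S_t$ is the heat semigroup of a sphere of radius $\sqrt m$, which has Ricci curvature one, acting on functions of $u$. It is self-adjoint in $L^2(\nu)$. Let $d(u,y)=\sqrt m\,|\arcsin u-\arcsin y|$, and let $W_2$ be the associated Wasserstein distance. We use the following standard consequences of the curvature bound; see [28] for (S1), Chapter 5 of [3] for (S2)–(S3), and [6] for (S4).

- **(S1)** $(S_tg(u))^2\le S_t(g^2)(y)\exp\{d(u,y)^2/(e^{2t}-1)\}$ for all $g,u,y$.
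- **(S2)** Under $S_t\delta_u$, any function that is 1-Lipschitz for $d$ is sub-Gaussian with variance proxy $1-e^{-2t}$.
- **(S3)** $\|S_tg\|\le\|g\|_{L^{8/7}(\nu)}$ if $e^{2t}\ge7$.
- **(S4)** $\mathrm{KL}(S_tF)\le W_2^2(F,\nu)/(4t)$.

**Lemma A.1.** *Let $D_t(u)=\log\|S_t\delta_u\|^2$, which is non-increasing in $t$. Then $\mathrm{KL}(S_tF)\le\int D_t\,dF$. For $t\ge1$, $D_t(u)\le Ce^{-2t}(1+T^2)$. For $t\le1$,*

$$D_t(u)\le C+\tfrac12\log(1/t)+m\log(1/v)\qquad\text{and}\qquad D_t(u)\le C\Gamma_t .$$

**Proof of Lemma A.1.** The first claim follows from convexity and Jensen's inequality. Integrating (S1) in $y$ gives

$$e^{-D_t(u)}\ge\int\exp\{-d(u,y)^2/(e^{2t}-1)\}\,\nu(dy),$$

and Jensen's inequality yields the bound for $t\ge1$.

For $t\le1$, we may assume that $u=\cos\varphi$ with $\varphi\in[0,\pi/2]$. Under $\nu$, the angle has a density at least $c\sqrt m\sin^m$. For $r\le1$, the sine is at least $\max(v\cos r,r/3)$ on $[\varphi+r/2,\varphi+r]$. Hence

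$$e^{-D_t(u)}\ge c\,r\sqrt m\,e^{-mr^2/(2t)}\max(v\cos r,r/3)^m .$$

Taking $r=\sqrt{t/m}$ and $r=\sqrt t$ gives the two bounds. ∎

**Lemma A.2.** *For all profiles $F,F'$ and all $t>0$:*

(i) $\Gamma_tH_t(F)\le\mathrm{KL}(S_tF)\le\|f_t-1\|^2$;

(ii) $\Gamma_tH_t(F)\asymp\int_{f_t\le2}(f_t-1)^2\,d\nu+\int_{f_t>2}f_t\min(\Gamma_t,\log f_t)\,d\nu$;

(iii) $S_tF(E)\le x\,\nu(E)+CH_t(F)\max(1,\Gamma_t/\log x)$ *for every Borel set $E$ and $x\ge2$*;

(iv) $H_t(F')\le CH_t(F)+C\,\mathrm{TV}(F,F')$;

(v) $\Gamma_sH_s(F)\le C\,\Gamma_tH_t(F)$ *for $s\ge t$.*

**Proof of Lemma A.2.** With $\lambda=1/\Gamma_t\le1/2$, we have $H_t(F)=\int\Phi(f_t)\,d\nu$, where

$$\Phi(x)=(1-\lambda)x+\lambda-x^{1-\lambda}.$$

This function is convex, with $\Phi(1)=0$ and $\Phi'(x)=(1-\lambda)(1-x^{-\lambda})$. The inequality $1-x^{-\lambda}\le\lambda\log x$ gives (i). Integrating $\Phi'$ shows that, uniformly in $\lambda$,

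$$\Phi(x)\asymp\lambda(x-1)^2\ \text{ on }[0,2],\qquad \Phi(x)\asymp x\min(1,\lambda\log x)\ \text{ on }[2,\infty).\tag{8}$$

This is (ii), and (iii) follows by splitting $E$ according to whether $f_t\le x$. Since $|\Phi'|\le1$ on $[1/4,\infty)$ and $\Phi\asymp\lambda$ on $[0,1/2]$, we have $\Phi(y)\le C\Phi(x)+C|x-y|$ for all $x,y\ge0$, which gives (iv). Finally, (8), $\Gamma_s\le\Gamma_t$ and Jensen's inequality yield $\Gamma_sH_s\le C\Gamma_t\int\Phi(f_s)\,d\nu\le C\Gamma_tH_t$. ∎

For $t>0$, define $t'$ by $e^{2t'}-1=8(1-e^{-2t})$, and let $\bar t=t+t'$. Since $t'\le\min(8t,\log3)$, we have $\Gamma_{\bar t}\asymp\Gamma_t$. Also, $t'\ge t$ for $t\le1$, and $e^{2t'}\ge7$ for $t\ge1$.

**Lemma A.3.** *For every profile $F$ and every $t>0$, there is $\omega:[-1,1]\to(0,1]$ such that*

(i) $\int(1-\omega^{1/\Gamma_t})\,dF\le CH_t(F)$ *and* $\int(1-\omega)\,dF\le C\Gamma_tH_t(F)$;

(ii) $\|S_{\bar t}(\omega F)-1\|^2\le C\Gamma_tH_t(F)$;

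(iii) $1/\omega\le1+f_{2t}$.

**Proof of Lemma A.3.** Let $b=\min(1,2/f_t)$ and $\omega=(S_t\sqrt b)^2$. Write $\lambda=1/\Gamma_t$, $\mathcal E=\Gamma_tH_t(F)$ and $U=\{f_t>2\}$. By Lemma A.2(ii), $\int_Uf_t\,d\nu\le C\mathcal E$.

Jensen's inequality gives $1/\omega\le S_t(1/b)\le1+f_{2t}$, which is (iii). It also gives $\omega^\lambda\ge S_t(b^\lambda)$, so that

$$\int(1-\omega^\lambda)\,dF\le\int f_t(1-b^\lambda)\,d\nu\le\int_Uf_t\min(1,\lambda\log f_t)\,d\nu\le CH_t(F).$$

Since $\lambda(1-\omega)\le1-\omega^\lambda$, this proves (i).

For (ii), let $g=S_t(\omega F)\le f_t$. Outside $U$ we have $(f_t-g)^2\le2(f_t-g)$, hence

$$\|g\mathbb I_{U^c}-1\|^2\le\nu(U)+2\int_{U^c}(f_t-1)^2d\nu+4\int(1-\omega)\,dF\le C\mathcal E .$$

It remains to show that $\|S_{t'}(g\mathbb I_U)\|^2\le C\mathcal E$. Let $\|h\|=1$ and put $I=S_t[(S_{t'}h)^2]$. By self-adjointness and the Cauchy–Schwarz inequality,

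$$\Big(\int h\,S_{t'}(g\mathbb I_U)\,d\nu\Big)^2\le\int_Ug\,d\nu\int g\,(S_{t'}h)^2\,d\nu\le C\mathcal E\int\omega I\,dF .$$

Let $M_u(y)=\int\exp\{d(x,y)^2/(e^{2t'}-1)\}\,S_t\delta_u(dx)$. By (S1), $I(u)\le M_u(y)S_{t'}(h^2)(y)$ for all $y$. By (S2) and the choice of $t'$, $S_tM_u(u)\le\sqrt2$. The Cauchy–Schwarz inequality then gives $\omega(u)\le\sqrt2\,S_t(b/M_u)(u)$, so that $\omega I\le\sqrt2\,S_t[b\,S_{t'}(h^2)]$. Since $f_tb\le2$,

$$\int\omega I\,dF\le\sqrt2\int f_t\,b\,S_{t'}(h^2)\,d\nu\le2\sqrt2,$$

which establishes (ii). ∎

## Appendix B: Proofs for Section 2

We start with the upper bound. For $\epsilon\in(0,1]$, let $q(\epsilon)=\sup\{x:F(|T|\ge x)\ge\epsilon\}$ and $\ell_\epsilon=\log(e/\epsilon)$. We say that $F$ satisfies $(\mathrm T_N)$ if, with $B=p/N$,

$$q(\epsilon)^2\le C_0\big(\sqrt{B\ell_\epsilon/\epsilon}+\ell_\epsilon\big)\ \text{ for all }\epsilon\in(0,1],\qquad\Big(\int T\,dF\Big)^2\le\frac{C_0\sqrt p}N .$$

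Here $C_0\ge1$ is the constant produced by the next lemma. The condition weakens as $N$ decreases. Integrating its first part shows that any measure $R\le F$ with mass at most $\gamma\le1$ satisfies

$$\int(1+|T|^a)\,dR\le C\gamma\big\{(B\ell_\gamma/\gamma)^{a/4}+\ell_\gamma^{a/2}\big\},\qquad a=2,3.\tag{9}$$

**Lemma B.1.** *If $\phi_n^{\rm scan}$ has power less than $1-\alpha$ against $F$, then some profile $F^*$ satisfies $(\mathrm T_n)$ and $\mathrm{TV}(F,F^*)\le C/n$.*

**Proof of Lemma B.1.** We may assume that $n$ exceeds a large constant, since otherwise $F^*=\delta_0$ works. Write $\mathbf X_i=u_i\boldsymbol\theta+v_i\mathbf V_i$, where the $\mathbf V_i$ are uniform on the equator and independent of the $u_i$. If $I$ has $k$ elements and is chosen as a function of the $u_i$, then

$$\frac pk\Big\|\sum_{i\in I}\mathbf X_i\Big\|^2-p=\frac1k\sum_{i\ne j\in I}T_iT_j+\frac pk\sum_{i\ne j\in I}v_iv_j\mathbf V_i'\mathbf V_j.\tag{10}$$

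Given the $u_i$, the last term is centred with variance at most $3p$. It thus exceeds $-C\sqrt p$ with probability at least $1-\alpha/2$.

Let $\epsilon\ge C_1/n$, with $C_1$ large. One of the events $\{\pm T\ge q(\epsilon)\}$ has probability at least $\epsilon/2$. With probability at least $1-\alpha/2$, it occurs for at least $k=\lceil n\epsilon/4\rceil\ge2$ observations. Let $I$ consist of the first $k$ of them, so that $x_I\le Ck\ell_\epsilon$. As the power is less than $1-\alpha$, (10) forces

$$(k-1)q(\epsilon)^2\le C\big(\sqrt{pk\ell_\epsilon}+k\ell_\epsilon\big).$$

Let $F^*$ be the profile under which $T$ is distributed as $T^*=T\,\mathbb I[|T|\le q(C_1/n)]$. Then $\mathrm{TV}(F,F^*)\le C_1/n$, and $F^*$ satisfies the first part of $(\mathrm T_n)$ for all $\epsilon$. By (9), $\mathrm{Var}[T^*]\le C\sqrt p$.

Now take $I=\{1,\dots,k\}$, where $k$ is the largest power of two not exceeding $\alpha n/(4C_1)$, so that $x_I\le C$. With probability at least $1-\alpha/4$, $T_i=T_i^*$ for all $i\in I$. With $m_1=\mathrm E[T^*]$, the variable $k^{-1}\sum_{i\ne j\in I}T_i^*T_j^*$ has mean $(k-1)m_1^2$ and variance at most $C(km_1^2\sqrt p+p)$. Chebyshev's inequality and (10) now force

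$$(k-1)m_1^2\le C(km_1^2\sqrt p)^{1/2}+C\sqrt p,$$

that is, $m_1^2\le C\sqrt p/n$. ∎

**Lemma B.2.** *If $F$ satisfies $(\mathrm T_N)$, then (i) $H_t(F)\le C(1/N+1/p)$ for $t\le1$, and (ii) $H_t(F)\le C(1/N+H_1(F))$ for $t\ge1$.*

**Proof of Lemma B.2.** (i) We may assume that $N\le p$. If $\gamma=F(|u|>1/2)$ is positive, then $q(\gamma)^2\ge p/4$. So either $\ell_\gamma\ge p/(8C_0)$, or $\ell_\gamma<p/(8C_0)$ and $p/8\le C_0\sqrt{B\ell_\gamma/\gamma}$. In both cases $\gamma\le C/N$. Let $F'$ be obtained by moving this mass to zero. Lemma A.1 and (9) give $\mathrm{KL}(S_tF')\le C\{\log(e/t)+\sqrt B\}$. Since $B\ge1$, this yields $H_t(F')\le CB/p=C/N$, and Lemma A.2(iv) concludes.

(ii) Decreasing $N$, we may assume that $H_1(F)\le1/N$. Let $r=e^{-t}$, and let $M$ be a large constant chosen below. Lemma A.2(v) covers bounded values of $t$, so we assume that $Mr^4\le1$ and $t\ge3\ge\bar1$. It suffices to prove that

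$$\mathrm{KL}(S_tF)\le C(Br^4+1/N).\tag{11}$$

If $MBr^4\ge1/2$, then Lemma A.1 and (9) give $\mathrm{KL}(S_tF)\le Cr^2(1+\sqrt B)\le CBr^4$. Otherwise, define $\gamma\le1/2$ by $\gamma\ell_\gamma=MBr^4$.

Let $\omega$ be given by Lemma A.3 at time one. Write $(1-\omega)F=R_1+R_2$, where $R_2$ is the restriction to $\{|T|>q(\gamma)\}$. Then $R_2$ has mass at most $\gamma$, and $\int(1+T^2)\,dR_2\le CBr^2$ by (9). By convexity and Lemma A.1,

$$\mathrm{KL}(S_tF)\le2\sum_{k\ge1}e^{-2t\lambda_k}\Big(\int h_k\,d(\omega F+R_1)\Big)^2+CBr^4 .$$

For $k=1$, use $\omega F+R_1=F-R_2$ and $(\int T\,dR_2)^2\le\gamma\int T^2dR_2\le CB^2r^6$. This term is then at most

$$Cr^2\sqrt p/N+CB^2r^8\le C(1/N+Br^4).$$

Since $\lambda_k\ge k$, the contribution of $\omega F$ to the terms $k\ge2$ is at most $Cr^4\|S_{\bar1}(\omega F)-1\|^2\le CBr^4$.

It remains to treat $R_1$, and the constants below do not depend on $M$. The mass of $R_1$ is at most $\min(1,CB)\le C\sqrt B$, and (9) gives $\int|T|^3dR_1\le CB^{3/4}$. For $\epsilon\ge\gamma$, we have $\epsilon\ell_\epsilon\ge MBr^4$, so that $q(\epsilon)^2\le s^2\ell_\epsilon$ with $s^2=2C_0/(\sqrt Mr^2)\ge1$. Hence $R_1(|T|\ge x)\le e^{1-x^2/s^2}$ for all $x\ge0$. For $k\ge2$, Hölder's inequality yields

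$$\int|T|^kdR_1\le\Big(\int|T|^3dR_1\Big)^{2/3}\Big(\int|T|^{3(k-2)}dR_1\Big)^{1/3}\le C\sqrt B\,(Cks^2)^{(k-2)/2}.$$

By (7), $|\int h_k\,dR_1|\le C_1^k\sqrt B\,s^{k-2}$. Choose $M$ so large that $C_1^2r^2s^2=2C_0C_1^2/\sqrt M\le1/2$. Then $\sum_{k\ge2}r^{2k}(\int h_k\,dR_1)^2\le2C_1^4Br^4$, which establishes (11). ∎

Lemmas B.1, B.2 and A.2(iv) show that, if $\phi_n^{\rm scan}$ has power less than $1-\alpha$ against $F$, then

$$\frac1{N(F)}\le C\Big(\frac1n+\sup_{t\le1}H_t(F)\Big)\qquad\text{and}\qquad N(F)\ge c\min(n,p).\tag{12}$$

**Lemma B.3.** *Let $t\le1$, let $\psi$ be a positive density, and let $a=1-\int\psi^{-1/\Gamma_t}f_t\,d\nu$. If $na\ge C$, then $\mathcal L_\psi\ge e^{na\Gamma_t/8}$ with probability at least $1-\alpha$ under $\mathrm P^{(n)}_{\boldsymbol\theta,F}$.*

**Proof of Lemma B.3.** Let $\pi_t$ be the law at time $t$ of the Brownian motion started at $\boldsymbol\theta$. By the semigroup property and Lemma A.1, $d\pi_t/d\sigma\le e^{D_{t/2}(1)}\le e^{C\Gamma_t}$. If $\boldsymbol\eta\sim\pi_t$ is independent of $\mathbf X_1$, then $\mathbf X_1'\boldsymbol\eta$ has law $S_tF$, since both laws have Gegenbauer coefficients $e^{-t\lambda_k}a_k$. Thus $a(\boldsymbol\eta)=1-\mathrm E[\psi(\mathbf X_1'\boldsymbol\eta)^{-1/\Gamma_t}]$ has mean $a$ under $\pi_t$.

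There is then $y\ge1/2$ such that $\Omega=\{\boldsymbol\eta:a(\boldsymbol\eta)\ge ya\}$ satisfies $\pi_t(\Omega)\ge1/(8y^2)$. Otherwise, integrating over $y$ would bound this mean by $3a/4$. For $\boldsymbol\eta\in\Omega$, Markov's inequality gives

$$\mathrm P\Big[\prod_i\psi(\mathbf X_i'\boldsymbol\eta)\le e^{yna\Gamma_t/2}\Big]\le e^{yna/2}(1-ya)^n\le\alpha/2 .$$

Hence, with probability at least $1-\alpha$, the product exceeds $e^{yna\Gamma_t/2}$ on half of $\Omega$ in $\sigma$-measure. In this case $\mathcal L_\psi\ge e^{yna\Gamma_t/2-C\Gamma_t}/(16y^2)\ge e^{na\Gamma_t/8}$. ∎

We turn to the lower bound.

**Lemma B.4.** *There is a pair $(\rho,\tau)$, with $\rho\sim\nu$ and $\tau>0$, such that*

(i) $|G_k(\rho)|\le\mathrm E[e^{-\lambda_k\tau}\mid\rho]$ *for all $k$*;

(ii) $\mathrm E[\exp(\varepsilon\Gamma_{\tau/2})]\le1+C\varepsilon$ *for $0<\varepsilon\le c$*;

(iii) *for each $\iota>0$ there is $s(\iota)>0$ such that $\mathrm P[\tau\le s\mid\rho]\le s^{cp}$ whenever $p\ge6$, $|\rho|\le1-\iota$ and $s\le s(\iota)$.*

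**Proof of Lemma B.4.** Let $R=\{\rho^2+(1-\rho^2)W^2\}^{1/2}$, with $W$ as in (6) and independent of $\rho$. Let $\tau$ be the first time that $s+\sqrt{2/m}\,\beta_s$ reaches $\log(1/R)$, where $\beta$ is an independent standard Brownian motion. Since $\lambda_k=k+k^2/m$, optional stopping gives $\mathrm E[e^{-\lambda_k\tau}\mid\rho,R]=R^k$. Thus (i) follows from (6).

For $b>s$, the maximal inequality for $\beta$ gives

$$\mathrm P[\tau\le s\mid\rho]\le\mathrm P[R\ge e^{-b}\mid\rho]+\exp\{-m(b-s)^2/(4s)\}.\tag{13}$$

Let $\varrho(s)=-\log(1-e^{-2s})$, so that $\Gamma_{s/2}=2+p\varrho(s)$. As $R^2$ is distributed as $X_1^2+X_2^2$, we have $\mathrm P[R\ge e^{-b}]=e^{-m\varrho(b)/2}$. Take $b=s+\sqrt{s\varrho(s)}$. The ratio $\varrho(b)/\varrho(s)$ is continuous and positive, with limits $1/2$ at zero and $1$ at infinity. Therefore $\mathrm P[\tau\le s]\le2e^{-cp\varrho(s)}$. So $\Gamma_{\tau/2}$ has a uniformly exponential tail, which gives (ii).

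For (iii), note that $1-R^2=(1-\rho^2)(1-W^2)$ and $\mathrm P[1-W^2\le x]\le x^{(p-3)/2}$. The first term of (13) is thus at most $(2b/\iota)^{(p-3)/2}$, and it suffices to take $b=s^{1/4}$. ∎

**Proposition B.1.** *There is an absolute constant $c_0>0$ such that, for every $\varepsilon\in(0,1)$, the following holds for some $\delta=\delta(\varepsilon)>0$ and all $1\le n\le\delta N$.*

(i) *If $H_t(F)\le1/N$ for all $t>0$ and $n\zeta(F)\le\delta p$, then there is a set $A$ with $F^n(A)\ge1-\varepsilon$ such that the restriction $\mu$ of $F^n$ to $A$ satisfies*

$$\|S_s^{\otimes n}\mu\|^2\le e^{\varepsilon\Gamma_s}\quad\text{for all }s>0.\tag{14}$$

(ii) *If $\log N\le c_0p$, $t_0\in[1/p,1]$ and $H_t(F)\le1/N$ for all $t\ge t_0$, then the same conclusion holds for all $s$ such that $\Gamma_s\le c_0\Gamma_{t_0}$.*

**Proof of Proposition B.1.** Let $L=\log N$, which is large when $\delta$ is small. The constants in this proof are absolute. We first prove (i).

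*Step 1: removing extreme values.* We find $u_*$ such that

$$F(|u|>u_*)\le C/N,\qquad pu_*^2\le C\sqrt{pL},\qquad m\log(1/v_*)\le C(\sqrt{pL}+L),\tag{15}$$

where $v_*=(1-u_*^2)^{1/2}$. By symmetry, we only bound the upper tail. Under $S_t\delta_u$, the coordinate $y$ has mean $e^{-\lambda_1t}u$ and, by (S2), variance at most $3/p$.

If $L\le c_0p$, let $e^{-4t}=L/p$, $u_*=12(L/p)^{1/4}$ and $E=[3\sqrt{L/p},1]$. For small $c_0$, we have $t\ge1$, $u_*\le1/2$, $\Gamma_t\le3L$ and $e^{-\lambda_1t}\ge e^{-t}/2$. Chebyshev's inequality gives $S_t\delta_u(E)\ge1/2$ for $u\ge u_*$, while $\nu(E)\le e^{-9L/2}$ by (5). Lemma A.2(iii) with $x=e^{3L}$ yields (15).

If $L>c_0p$, let $t=e^{-C_1L/p}$ with $C_1$ large, $u_*=1-t$ and $E=[1-6t,1]$. For $u\ge u_*$, the mean of $1-y$ is at most $3t$, so that $S_t\delta_u(E)\ge1/2$. Moreover, $\nu(E)\le(12t)^{p/6}$ by (5). Lemma A.2(iii) with $x=t^{-p/10}$ yields (15).

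Next, the atoms of $F$ have total mass at most $Cp/N$. Indeed, let $E$ be the $t^{1/3}$-neighbourhood of finitely many atoms of total mass $\gamma$. As $t\to0$, $S_tF(E)\ge\gamma-o(1)$ and $\nu(E)=O(t^{1/3})$. Lemma A.2(iii) with $x=t^{-1/4}$ then gives $\gamma\le Cp/N$.

We now replace $F$ with its conditional law given $|u|\le u_*$. This changes the law of the sample by at most $C\delta$, and the new $F^n$ dominates the old one on $[-u_*,u_*]^n$. By Lemma A.2(iv), we still have $H_t(F)\le C/N$. We can write $F=F_1+F_2$, where $F_1\le2e^{K_p}\nu$ and $F_2$ has mass at most $C\delta p/n$. By Lemma A.1 and (15), $D_t^*=\sup_{|u|\le u_*}D_t(u)$ satisfies

$$D_t^*\le C\sqrt{L\Gamma_t}\quad(t\ge1),\qquad D_t^*\le C\big(\Gamma_t/p+\sqrt{L\Gamma_t}+L\big)\quad(t\le1).\tag{16}$$

*Step 2: weights.* For $j\ge2$, define $t_j$ by $\Gamma_{t_j}=2^j$. We construct $w_j\ge0$ such that

$$\|S_{\bar t_j}(e^{-w_j}F)\|^2\le1+C2^j/N.\tag{17}$$

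Let $c_1$ be a small constant. If $2^j\le c_1L$, take $w_j=0$. To check (17), write $t=t_j$ and $g=f_t\mathbb I[f_t>2]$. By Lemma A.2(ii), $\|f_t-g-1\|^2$ and $\gamma=\int g\,d\nu$ are at most $C2^j/N\le CLe^{-L}$. If $t\ge1$, then (S3) and Hölder's inequality give

$$\|S_{t'}g\|^2\le\gamma^{3/2}\|f_t\|^{1/2}\le\gamma^{3/2}e^{D_t^*/4}.$$

If $t\le1$, then Lemma A.1 gives $\|S_{t'}g\|^2\le\gamma^2e^{C\Gamma_t}$. For small $c_1$, both bounds are at most $C\gamma$, the first one by (16). This proves (17).

If $2^j>c_1L$, take $w_j=\log(1/\omega)$, with $\omega$ given by Lemma A.3 at time $t_j$. Part (ii) of that lemma gives (17). On $[-u_*,u_*]$, the Cauchy–Schwarz inequality gives $f_{2t}\le e^{D_t^*}$. Part (iii) and (16) therefore yield

$$w_j\le C2^j\big(\sqrt{L/2^j}+1/p\big)\quad\text{on }[-u_*,u_*].\tag{18}$$

In particular $w_j\le C2^j$, so that Part (i) gives $n\int w_j\,dF\le C\delta2^j$.

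*Step 3: the set $A$.* Let $A$ be the set of $\mathbf u\in[-u_*,u_*]^n$ such that $\sum_iw_j(u_i)\le2\varepsilon2^j$ for all $j$. We show that $F^n(A)\to1$ as $\delta\to0$, uniformly in $p$, $N$ and $F$. We use the Chernoff bound $\mathrm P[\sum_iY_i\ge x]\le(e\,\mathrm E[\sum_iY_i]/x)^{x/b}$ for independent $Y_i\in[0,b]$. Put $\kappa=C\delta/\varepsilon$.

There are at most $Ce^p$ indices with $c_1L<2^j\le K_pL$. By (18), the probability that one of them violates the constraint is at most

$$\sum_{j:\,2^j>c_1L}\kappa^{c\varepsilon\sqrt{2^j/L}}+Ce^p\kappa^{c\varepsilon p},$$

which tends to zero uniformly.

For $2^j>K_pL$, (18) gives $w_j\le C2^j/p$. Label each observation according to whether it comes from $F_1$ or from $F_2$. With probability at least $1-C\sqrt\delta$, at most $\sqrt\delta\,p$ observations come from $F_2$. These contribute at most $C\sqrt\delta\,2^j\le\varepsilon2^j$, for all such $j$ simultaneously.

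For $F_1$, let $b_j=K_p+L+j$. Lemma A.3(iii) gives $\int e^{w_j}d\nu\le2$, so that $F_1(w_j>b_j)\le4e^{-j}/N$. With probability at least $1-C\delta$, all observations from $F_1$ thus satisfy $w_j\le b_j$ for all such $j$. Finally, the Chernoff bound for $w_j\mathbb I[w_j\le b_j]$, with $x=\varepsilon2^j$, gives a total failure probability at most $\sum_{2^j>K_pL}\kappa^{\varepsilon2^j/b_j}$. This tends to zero uniformly, since $2^j/b_j\ge c\,2^i/(1+i)$ when $2^j=2^iK_pL$ with $i>0$.

*Step 4: conclusion.* Given $s$, let $j\ge2$ be the smallest index with $\bar t_j\le s$, so that $2^j\le C\Gamma_s$. By definition of $A$, $\mu\le e^{2\varepsilon2^j}(e^{-w_j}F)^n$. Hence (17) gives

$$\|S_s^{\otimes n}\mu\|^2\le\|S_{\bar t_j}^{\otimes n}\mu\|^2\le\exp\{(4\varepsilon+C\delta)2^j\}\le e^{C\varepsilon\Gamma_s}.$$

Renaming $\varepsilon$ proves (i).

For (ii), run the same proof with only those $j$ for which $2^j\le\Gamma_{t_0}$. The proof of (15) then uses a single time $t\ge1$. Since $\Gamma_{t_0}\le K_pL$, the decomposition $F_1+F_2$ is not needed. For small $c_0$, Step 4 applies whenever $\Gamma_s\le c_0\Gamma_{t_0}$. ∎

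For $\mathbf u\in[-1,1]^n$, let $\mathrm Q_{\mathbf u}$ be the law of $(u_i\boldsymbol\theta+v_i\mathbf V_i)_{i\le n}$ when $\boldsymbol\theta\sim\sigma$. For a finite measure $\mu$, let $\mathrm Q_\mu=\int\mathrm Q_{\mathbf u}\,\mu(d\mathbf u)$ and $\hat\mu(\mathbf k)=\int\prod_ih_{k_i}(u_i)\,\mu(d\mathbf u)$. Thus $\mathrm Q_{F^n}$ is the average of $\mathrm P^{(n)}_{\boldsymbol\theta,F}$ over $\boldsymbol\theta$. For any event $E$, Hölder's inequality gives

$$\prod_{i=1}^n\mathrm E[e^{-\lambda_{k_i}\tau}\mathbb I_E\mid\rho]\le\mathrm E[e^{-\tau\sum_i\lambda_{k_i}}\mathbb I_E\mid\rho].\tag{19}$$

**Proof of Theorem 2.1.** Let $n\ge C_1N(F)$ with $C_1$ large. If $\phi_n^{\rm scan}$ has power less than $1-\alpha$, then (12) provides $t\le1$ with $H_t(F)\ge c/N(F)$. Lemma B.3 with $\psi=f_t$, for which $a=H_t(F)$, then shows that the level-$\alpha$ test rejecting when $\mathcal L_{f_t}>1/\alpha$ has power at least $1-\alpha$. This proves the upper bound.

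For the lower bound, take $\varepsilon$ small and let $\mu$ be given by Proposition B.1(i) with $N=N(F)$. The projection of $\mathrm Q_\mu$ on the products of spherical harmonics of degrees $k_1,\dots,k_n$ is $\hat\mu(\mathbf k)\int\prod_ih_{k_i}(\mathbf x_i'\boldsymbol\theta)\,\sigma(d\boldsymbol\theta)$. By (6), Lemma B.4, (19) and (14), the squared norms of these projections add up to

$$\sum_{\mathbf k}\hat\mu(\mathbf k)^2\,\mathrm E\Big[\prod_iG_{k_i}(\rho)\Big]\le\mathrm E\Big[\sum_{\mathbf k}\hat\mu(\mathbf k)^2e^{-\tau\sum_i\lambda_{k_i}}\Big]=\mathrm E\big[\|S_{\tau/2}^{\otimes n}\mu\|^2\big]\le1+C\varepsilon .$$

So $\mathrm Q_\mu$ has a density $\Lambda$ with respect to $\mathrm P_0^{(n)}$, with $\mathrm E_0[\Lambda^2]\le1+C\varepsilon$ and $\mathrm E_0[\Lambda]\ge1-\varepsilon$. Since $\mathrm Q_\mu\le\mathrm Q_{F^n}$,

$$\mathrm{TV}(\mathrm Q_{F^n},\mathrm P_0^{(n)})\le\mathrm E_0[(1-\Lambda)_+]\le C\sqrt\varepsilon,\tag{20}$$

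with $C$ absolute. This proves the last claim of the theorem. Taking $C\sqrt\varepsilon<1-2\alpha$ gives the lower bound on $n^*(F)$. ∎

**Proof of Corollary 2.1.** By Lemma A.2(i)–(ii), $\Gamma_tH_t(F)$ is at most $\chi_t=\sum_{k\ge1}e^{-2t\lambda_k}a_k^2$, and it is at least $c\chi_t/M$ if $F\le M\nu$. It thus suffices to show that $\sup_t\chi_t/\Gamma_t\asymp\mathcal D(F)$.

The lower bound follows by taking $e^{-4t}=1/p$ and $t=1/(2J^2)$. For the upper bound, let $Z$ be the supremum over $J$ in $\mathcal D(F)$. For $t\le1$, summation by parts and $\lambda_k\ge k$ give $\chi_t\le CZ\log(e/t)$. For $t\ge1$, this yields $\chi_t\le e^{-2t}a_1^2+CZe^{-4t}$, and we conclude from $e^{-2t}/\Gamma_t\le C/\sqrt p$. ∎

## Appendix C: Proofs for Section 3

Theorem 3.1 requires a lower bound that remains valid up to $n=p-1$.

**Proposition C.1.** *Consider a sequence of dimensions $p\ge3$ and profiles $F$ along which (a) the Kolmogorov distance between $F$ and $\nu$ tends to zero, (b) $\int|T|^3dF\le C$, and (c) $p\sup_{t\ge t_0}H_t(F)\to0$ for every $t_0>0$. Then, with $n=p-1$, $\mathrm{TV}(\mathrm Q_{F^n},\mathrm P_0^{(n)})\to0$.*

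**Proof of Proposition C.1.** All laws involved are orthogonally invariant, so that likelihood ratios are those of the Gram matrix $\mathbf G$. The Gram matrix of $n\le q$ independent uniform points of $\mathcal S^{q-1}$ has a density proportional to $(\det\mathbf G)^{(q-n-1)/2}$ on the set of correlation matrices ([20], Theorem 5.1.3). Under $\mathrm P_0^{(n)}$, $\mathbf G$ is therefore uniform on this set. Under $\mathrm Q_{\mathbf u}$,

$$\mathbf G=\mathbf u\mathbf u'+\mathrm{diag}(v_i)\,\tilde{\mathbf G}\,\mathrm{diag}(v_i),$$

where $\tilde{\mathbf G}$ is the Gram matrix of the $\mathbf V_i$. For $\mathbf u\in(-1,1)^n$, it follows that

$$\Lambda_{\mathbf u}:=\frac{d\mathrm Q_{\mathbf u}}{d\mathrm P_0^{(n)}}=b_p\,(\det\tilde{\mathbf G})^{-1/2}\,\mathbb I[\tilde{\mathbf G}>0]\prod_iv_i^{-m}.$$

Taking $\mathbf u=\mathbf 0$ shows that $b_p\le1$. As $\mathbf G$ is an affine image of a fixed absolutely continuous law, $\mathbf u\mapsto\Lambda_{\mathbf u}$ is continuous in $L^1$.

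Along a subsequence with $p$ constant, (a) and this continuity give the result, since $\mathrm Q_{\nu^n}=\mathrm P_0^{(n)}$. So assume that $p\to\infty$. By (b), $nF(|u|>1/2)\to0$. By continuity again, replacing $F$ with $S_sF$ for a sufficiently small $s=s(p,F)$ changes $\mathrm Q_{F^n}$ by $o(1)$. It preserves (a)–(b), and it preserves (c) by Jensen's inequality. We may thus assume that $F$ has a bounded density.

*Truncation.* Fix a small $\varepsilon>0$, and let $C_\varepsilon$ denote constants depending on $\varepsilon$. By (c), Proposition B.1(ii) applies with some $t_0\to0$ and $N/p\to\infty$, both slowly. We further restrict the resulting measure to $\max_i|u_i|\le1/2$ and $\|\mathbf u\|^2\le C/\varepsilon$. This gives $\mu\le F^n$, of mass at least $1-3\varepsilon$, that satisfies (14) for all $s\ge s_0$, where $s_0\to0$. On its support, $\prod_iv_i^{-p}\le e^{C_\varepsilon p}$.

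Under $\mathrm Q_{\mathbf u}$, $\det\tilde{\mathbf G}$ is a product of independent $\mathrm{Beta}(i/2,(n-i)/2)$ variables, $1\le i<n$. Hence $\mathrm E[-\log\det\tilde{\mathbf G}]\le\sum_i\{\log(n/i)+C\}\le Cp$. So there is $M=M(\varepsilon)$ such that $\mathrm Q_{\mathbf u}[\Lambda_{\mathbf u}>e^{Mp}]\le\varepsilon$ on the support of $\mu$. Let

$$\Lambda=\int\min(\Lambda_{\mathbf u},e^{Mp})\,\mu(d\mathbf u).$$

Then $\Lambda\le d\mathrm Q_{F^n}/d\mathrm P_0^{(n)}$ and $\mathrm E_0[\Lambda]\ge1-4\varepsilon$.

Let $k_\rho(\mathbf u,\mathbf y)$ be the null joint density, with respect to $\nu^n\otimes\nu^n$, of $(\mathbf X_i'\boldsymbol\theta)_i$ and $(\mathbf X_i'\boldsymbol\eta)_i$ when $\boldsymbol\theta'\boldsymbol\eta=\rho$. When $\boldsymbol\theta$ and $\boldsymbol\eta$ are independent and uniform, computing this joint density in two ways gives $\mathrm E_0[\Lambda_{\mathbf u}\Lambda_{\mathbf y}]=\int k_\rho(\mathbf u,\mathbf y)\,\nu(d\rho)$ almost everywhere. Therefore

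$$\mathrm E_0[\Lambda^2]\le\iint\min\Big\{e^{Mp},\int k_\rho(\mathbf u,\mathbf y)\,\nu(d\rho)\Big\}\,\mu(d\mathbf u)\,\mu(d\mathbf y).\tag{21}$$

*Close pairs.* If $\|\mathbf y\pm\mathbf u\|\le\kappa$, then at least half of the coordinates satisfy $\sqrt p\,|y_i\pm u_i|\le2\kappa$. By (a), each of these constraints has $F$-probability at most $C\kappa+o(1)$. For a small fixed $\kappa$, such pairs contribute at most $e^{Mp}2^{n+1}(C\kappa)^{n/2}=o(1)$ to (21).

*Other pairs, with $|\rho|>1-\iota$.* Given $u_i$, the second projection is $\rho u_i+\sqrt{1-\rho^2}\,v_iW$, and $W$ has a density at most $C\sqrt p\,e^{-pw^2/4}$. On the support of $\mu\otimes\mu$, we thus have

$$k_\rho(\mathbf u,\mathbf y)\le e^{C_\varepsilon p}(1-\rho^2)^{-p/2}\exp\Big\{-\frac{p\|\mathbf y-\rho\mathbf u\|^2}{4(1-\rho^2)}\Big\}.$$

For a small fixed $\iota$, the pairs that are not close satisfy $\|\mathbf y-\rho\mathbf u\|\ge\kappa/2$, and this bound is at most $e^{-p}$.

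*The range $|\rho|\le1-\iota$.* Let $\tau_1,\dots,\tau_n$ be conditionally independent copies of $\tau$ given $\rho$. By (6) and Lemma B.4(i),

$$\iint k_\rho\,d\mu\,d\mu=\sum_{\mathbf k}\hat\mu(\mathbf k)^2\prod_iG_{k_i}(\rho)\le\mathrm E\big[\|(\otimes_iS_{\tau_i/2})\mu\|^2\mid\rho\big].$$

By (19) and (14), the event $\{\min_i\tau_i\ge2s_0\}$ contributes at most $\mathrm E[\exp(\varepsilon\Gamma_{\tau/2})\mid\rho]$. On the complementary event, Lemma A.1 bounds the squared norm by $e^{C_\varepsilon p}\prod_i(1+\tau_i^{-1/2})$. For large $p$, Lemma B.4(iii) gives $\mathrm E[\tau^{-1}\mid\rho]\le C_\varepsilon$. By the Cauchy–Schwarz inequality, this event then contributes at most $e^{C_\varepsilon p}\{n(2s_0)^{cp}\}^{1/2}=o(1)$.

Altogether, Lemma B.4(ii) gives $\mathrm E_0[\Lambda^2]\le1+C\varepsilon+o(1)$. As in (20), the total variation distance is at most $C\sqrt\varepsilon+o(1)$, which establishes the result. ∎

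**Proof of Theorem 3.1.** Suppose that both $\phi_n^{\rm scan}$ and $\phi_n^{\rm cap}$ have power less than $1-\alpha$ against $F$, and that $n^*(F)\le p-1$. By (12) and Theorem 2.1, $n^*(F)\ge c\min(n,p)$. It is therefore enough to show that $n\le Cp$.

If this fails, there is a sequence of such triples $(p,n,F)$ with $n/p\to\infty$. Caps have VC dimension at most $p+1$. Under any distribution, the expected maximal deviation of their empirical frequencies is thus at most $C\sqrt{p/n}$ ([27], Section 8.3). As $\phi_n^{\rm cap}$ has power less than $1-\alpha$, the Kolmogorov distance between $F$ and $\nu$ is at most $C\sqrt{p/n}\to0$.

Let $F^*$ be given by Lemma B.1. It satisfies (a), and it satisfies (b) by (9). Together, (a) and (b) imply that $W_2(F^*,\nu)\to0$. By (S4) and Lemma A.2(i), $p\sup_{t_0\le t\le1}H_t(F^*)\to0$, and Lemma B.2(ii) then yields (c). Since $p\,\mathrm{TV}(F,F^*)\to0$, Proposition C.1 gives $\mathrm{TV}(\mathrm Q_{F^{p-1}},\mathrm P_0^{(p-1)})\to0$. This contradicts $n^*(F)\le p-1$. ∎

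**Proof of Theorem 3.2.** Let $F$ be the empirical distribution of $M$ independent draws from $\nu$. After averaging over these draws, the sample is uniform unless two observations use the same draw, which has probability at most $n^2/M$. For $M\ge n^2/\varepsilon$, some realization of $F$ therefore gives power at most $\alpha+\varepsilon$.

It remains to see that $n^*(F)\le p$ for every finitely supported $F$. Let $\mathbf X$ be the $p\times p$ data matrix, and reject if $\mathbf X\boldsymbol\eta\in(\operatorname{supp}F)^p$ for some unit vector $\boldsymbol\eta$. This test has power one. For fixed $\mathbf u$, the function $\|\mathbf X^{-1}\mathbf u\|^2$ is rational in $\mathbf X$. It vanishes if $\mathbf u=\mathbf 0$. Otherwise it is unbounded, as one sees by making two rows nearly equal or nearly opposite. Hence it equals one only on a null subset of $(\mathcal S^{p-1})^p$, and the test has size zero. ∎

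## Appendix D: Proofs for Section 4

**Proof of Theorem 4.1.** If $\phi_n^{\rm scan}$ has power less than $1-\alpha$, then (12) provides $t\le1$ with $H_t(F)\ge c/N(F)$. We show that $\phi_n^{\rm mix}$ has the required power in this case.

The transition kernel of a one-dimensional diffusion is totally positive [18], hence does not increase the number of sign changes ([17], Chapter 5). So $f_t-y=S_t(f-y)$ changes sign at most $k$ times. As $f_t$ is analytic, each of its upper level sets is, up to a null set, a union of at most $k$ intervals.

Let $\lambda=1/\Gamma_t$ and $\xi=\log f_t$. Define $z=0$ if $|\xi|<1/n$. Otherwise, let $z$ have the sign of $\xi$, with $|z|$ the largest power of two not exceeding $\min(|\xi|/2,\Gamma_t)$. Consider

$$J(x)=\lambda(e^x-1)+e^\xi(e^{-\lambda x}-1),\qquad J'(x)=\lambda(e^x-e^{\xi-\lambda x}).$$

Between $0$ and $z$, we have $-J'(x)\ge\lambda e^{\xi-1}(1-e^{-\xi/4})$ if $\xi>0$, and $J'(x)\ge\lambda e^x(1-e^{\xi/4})$ if $\xi<0$. Integrating and using (8) gives $J(z)\le-c\,\Phi(f_t)+C/n$.

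The function $e^z$ is a non-decreasing function of $f_t$ and takes $M\le C\log(n\Gamma_t)$ values. For each such value $y$, enlarge the intervals forming $\{e^z\ge y\}$ to a dyadic quantile grid with mesh of order $1/\{knM\max(1,y)\}$. This gives a step function $\psi_0\ge e^z$ with $\int(\psi_0-e^z)\,d\nu\le C/n$. Its normalized version $\psi$ belongs to $\Psi$. Since $k\le n$ and the positive values of $\log y$ add up to at most $2\Gamma_t$,

$$b(\psi)\le Ck\{\log^2(n\Gamma_t)+\Gamma_t\}\le Ck\{(\log n)^2+\Gamma_t\}.$$

Using $x\le e^{x-1}$ for both factors, we obtain

$$\int\psi^{-\lambda}f_t\,d\nu=\Big(\int\psi_0\,d\nu\Big)^\lambda\int\psi_0^{-\lambda}f_t\,d\nu\le\exp\Big\{\int J(\log\psi_0)\,d\nu\Big\}\le\exp\{-cH_t(F)+C/n\}.$$

Lemma B.3 thus applies with $a\ge c/N(F)$. With probability at least $1-\alpha$,

$$\log\big(2^{-b(\psi)}\mathcal L_\psi\big)\ge c\,n\Gamma_t/N(F)-Ck\{(\log n)^2+\Gamma_t\}.$$

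Since $\Gamma_t\ge cp$, this exceeds $\log(3/\alpha)$ under the condition of the theorem. ∎

**Proof of Proposition 4.1.** Suppose that $\phi_n^{\rm scan}$ has power less than $1-\alpha$ and that $n\ge C/\gamma$. The profile $F^*$ of Lemma B.1 then satisfies $q(\gamma/2)^2\ge\sqrt p$. Since $\ell_\gamma=o(\sqrt p)$, condition $(\mathrm T_n)$ forces $n\le C\gamma^{-1}\log(1/\gamma)$ for large $p$. This proves the first claim.

The density of $\nu$ at $u\ge p^{-1/4}$ decreases at a logarithmic rate at least $(p-3)p^{-1/4}$. The moments of order $\ell\le8$ of $\nu(\,\cdot\mid|u|\ge p^{-1/4})$ are therefore $O(p^{-\ell/4})$. Consequently, $e_4=o(1/p)$, $e_8=O(1/p^2)$ and $g_2=O(\gamma/\sqrt p)$. Theorem 3.2(i) of [11] states that the standardized Bingham statistic is asymptotically standard normal, as it is under the null hypothesis, if $e_4=o(1/p)$, $e_8=o(n^{2/3}/p^2)$ and $g_2=o(1/\sqrt{np})$. These conditions hold when $n\gamma^2\to0$, which establishes the second claim. ∎
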